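\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{\mathsf{Cov}}

\title{Diffusion Sampling without Discretization Error\\ under a Second-Moment Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any target with finite second moment, Reeves and Pfister bound the Kullback--Leibler error of a diffusion sampler by a discretization term plus an estimation term. Later samplers make the first term decay very quickly in the number of denoiser evaluations. We remove it under the same moment assumption. If the target on $\R^d$ has second moment at most $V$, its convolution with $\normal(0,T^{-1}\Id)$ can be sampled exactly with an expected $O(d\log(2+TV/d))$ evaluations of the conditional mean. No boundedness, smoothness or further tail condition is needed. For targets in a ball of radius $R$, we also obtain the dimension-free count $O(1+TR^2)$. For denoisers that are accurate only in mean square, a variant with nearly linear cost has an error bound that vanishes with the denoising error. The main tools are a rejection step built from three relative entropies and a bound on posterior second moments obtained by looking back in time.
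\end{abstract}

\section{Introduction}

A diffusion sampler turns a denoiser into a generator by simulating a stochastic process in finitely many steps. Even with a perfect denoiser, the usual samplers are biased, and reducing the bias takes more steps. This paper shows that, for any target of finite variance, the bias can be made zero at an expected cost linear in the dimension.

\subsection{Overview of Main Results}

Let $X\sim\mu$ on $\R^d$, let $W$ be an independent Brownian motion, and write
\[
Y_t=tX+W_t,\qquad m_t(y)=\E[X\mid Y_t=y].
\]
Then $Y_T/T\sim\mu*\normal(0,T^{-1}\Id)$. For a measurable estimate $f$ of $m$, put $\cE(t)=\E|f_t(Y_t)-m_t(Y_t)|^2$. Given times $0=t_0<\dots<t_n\le T$, the error of a sampler with outputs $Z_1,\dots,Z_n$ is the relative entropy
\[
\Delta_n=D\big(\Law(Y_{t_1},\dots,Y_{t_n})\,\|\,\Law(Z_1,\dots,Z_n)\big).
\]
For the Euler scheme with steps $\delta_k=t_k-t_{k-1}$, Reeves and Pfister \cite[Theorem~1]{RP} prove that
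\begin{equation}\label{eq:RP}
\Delta_n\le\frac{\max_k\delta_k}{2}\tr\cov(X)+\sum_{k=1}^n\frac{\delta_k}{2}\,\cE(t_{k-1}).
\end{equation}

Our samplers know $d$, $T$ and a bound on the size of $X$. They learn about $\mu$ only by evaluating $f_t(y)$ at pairs $(t,y)$ of their choice. The cost $\cN$ is the number of evaluations. As is usual in query complexity, real arithmetic and draws from known distributions are free. The letter $C$ denotes absolute constants.

\begin{theorem}\label{thm:main}
Assume that $\E|X|^2\le V$ and $f=m$. There is a sampler that depends on $\mu$ only through $V$ and its evaluations of $f$, and that satisfies, for every $n$ and every choice of times,
\[
\Delta_n=0\qquad\text{and}\qquad \E\cN\le C\,d\log\Big(2+\frac{TV}{d}\Big).
\]
\end{theorem}

\begin{remark}
After subtracting $m_0(0)=\E X$, any upper bound on $\tr\cov(X)$ can serve as $V$. When $TV$ is of order $d$, the bound \eqref{eq:RP} gives constant error after $O(d)$ evaluations, whereas Theorem~\ref{thm:main} gives error zero. In general, the cost has the order of $d$ plus the capacity $\frac d2\log(1+TV/d)$ of the channel $X\mapsto Y_T$ under the power constraint $V$.
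\end{remark}

\begin{remark}
The cost is random, the constants are not optimized, and we make no claim about arithmetic running time. We do not prove a lower bound for exact sampling.
\end{remark}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:intuition} explains the design. Section~\ref{sec:more} has two further results.
\begin{itemize}
\item Theorem~\ref{thm:free} retains the dimension-free character of \eqref{eq:RP} for bounded targets. If $|X|\le R$, then $\Delta_n=0$ at expected cost $O(1+TR^2)$.
\item Theorem~\ref{thm:robust} allows estimation error. If $\cE(t)\le\epsilon^2V$ with $\epsilon\le1$, then for any $L\ge\log(2+d+TV)$ a sampler with typical cost $O(L(d+L))$ achieves
\[
\Delta_n\le C\int_0^{2T}\cE(t)\,dt+Ce^{-L}\epsilon .
\]
With the sampler held fixed, both terms tend to zero with $\epsilon$.
\end{itemize}

\subsection{Background and Related Work}

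The process $Y$ is the observation form of stochastic localization \cite{Eldan,EM}. Benton et al.\ \cite{Benton} used it to prove discretization bounds nearly linear in $d$. The information-theoretic analysis of \cite{RP} has been refined in \cite{Wainwright,AB}. These bounds decay polynomially in the number of steps.

The best guarantees we know of reach error $\zeta$ at a cost polylogarithmic in $1/\zeta$. Under a second-moment assumption, the first-order rejection sampler of Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} uses $d_\star$ evaluations times the cube of a logarithm, where $d_\star\le d$ is an intrinsic dimension. For bounded targets, \cite{GCS} and \cite{CCDR} give $TR^2$ times a polylogarithm. Recently \cite{Settle,WZ} reduced the dimension dependence to $\sqrt d$, matching the lower bound of \cite{XP} up to logarithms. They also show that nearly $d$ evaluations are necessary if the denoising error is not to be amplified. For fixed $\zeta$ and large $d$, their samplers are cheaper than ours. All of these upper bounds diverge as $\zeta\to0$. Those of Theorems~\ref{thm:main} and~\ref{thm:free} hold at $\zeta=0$.

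Exact simulation of diffusions by rejection and Poisson thinning goes back to \cite{BR,BPR}. Blanchet, Jin and Liu \cite{BJL} treat multivariate diffusions at finite expected cost, given bounds on the coefficients, with constants whose dependence on $d$ is unspecified. A second-moment assumption gives no bound on $m_t$ that is uniform as $t\to0$. Lam et al.\ \cite{MADM} construct exact accept--reject corrections for Langevin steps at a fixed noise level. Dimension-free exact sampling of a single Gaussian tilt is the subject of \cite{Tilt}, whose results are not used here.

We borrow Poisson thinning from \cite{BPR} and the use of line integrals of the denoiser inside a rejection step from \cite{CCDR}. Randomizing a test so that relative entropy stays finite also appears in \cite{WZ}. Our contributions are the envelope of Lemma~\ref{lem:trial}, its combination with Lemma~\ref{lem:moments}, and the resulting exact start from $t=0$ at cost $O(d)$.

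\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

It suffices to generate $Y_T$. The bridge $Y_t-(t/T)Y_T=W_t-(t/T)W_T$ is independent of $Y_T$, so earlier times can be filled in without evaluations. By data processing, $\Delta_n$ is then at most the divergence at the final time.

Write $\gamma=\normal(0,\Id)$, let $N\sim\gamma$, and let $\|\cdot\|_p$ be the $L^p$ norm. The sampler uses two sufficiently small absolute constants $c_0,c_1$. Constants that multiply them in an exponent do not depend on them. We describe the sampler for general $f$, but all estimates in this section assume $f=m$.

Let $\mu_{t,y}(dx)\propto e^{\ip xy-t|x|^2/2}\mu(dx)$ be the law of $X$ given $Y_t=y$, with $\mu_{0,0}=\mu$. It is also the law of $X$ given the whole past, so $Y$ is Markov. For a center $\bar x\in\R^d$, put
\[
S_t(y)=\int|x-\bar x|^2\,\mu_{t,y}(dx).
\]

\begin{lemma}\label{lem:moments}\leavevmode
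\begin{enumerate}
\item[(a)] For $0<\tau<t$ and all $y,z$, \ $S_t(y)\le S_{t-\tau}(z-\tau\bar x)+\frac2\tau D(\mu_{t,y}\|\mu_{t,z})$.
\item[(b)] Let $0\le u<t$ and $r^2\ge S_u(z)$, with $z=0$ if $u=0$. Put $\beta=|\frac{y-z}{t-u}-\bar x|$. Then
\[
S_t(y)\le r^2+2\beta\big(r+|m_t(y)-\bar x|\big)\qquad\text{and}\qquad S_t(y)\le(r+2\beta)^2 .
\]
\item[(c)] $|m_t(y)|\le\min\big\{\sqrt V+2|y|/t,\ \sqrt V\exp\big(\tfrac14(|y|/\sqrt t+\sqrt{tV})^2\big)\big\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K(\tau)=\log\int e^{\tau|x-\bar x|^2/2}\mu_{t,z}(dx)$. The Donsker--Varadhan inequality gives $\frac\tau2S_t(y)\le D(\mu_{t,y}\|\mu_{t,z})+K(\tau)$. Since $K$ is convex and $K(0)=0$, we have $K(\tau)\le\tau K'(\tau)=\frac\tau2S_{t-\tau}(z-\tau\bar x)$.

(b) The two relative entropies between $\mu_{t,y}$ and $\mu_{u,z}$ sum to
\[
\ip{m_t(y)-m_u(z)}{y-z-(t-u)\bar x}-\tfrac{t-u}2\big(S_t(y)-S_u(z)\big)\ge0 .
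\]
As $|m_u(z)-\bar x|\le r$, this gives the first bound. Inserting $|m_t(y)-\bar x|\le\sqrt{S_t(y)}$ gives the second.

(c) Take $\bar x=0$. The first bound follows from (b) with $u=0$. For the second, the weight $e^{\ip xy-t|x|^2/2}$ is at most $e^{|y|^2/2t}$, and by Jensen's inequality its $\mu$-integral is at least $e^{-\sqrt V|y|-tV/2}$. Now use $|m_t|^2\le S_t$.
\end{proof}

\paragraph{One transition.}
Fix $(t,y)$, a step $\delta$ and a center $\bar x$. Put $t'=t+\delta$ and $y(w)=y+\delta\bar x+\sqrt\delta\,w$. Given $Y_t=y$, we have $Y_{t'}=y(\xi)$ with $\xi\sim e^{\psi}\gamma$, where
\[
\psi(w)=\log\int\exp\big\{\sqrt\delta\ip{x-\bar x}{w}-\tfrac\delta2|x-\bar x|^2\big\}\,\mu_{t,y}(dx).
\]
The function $\psi$ is convex, $\psi(0)\le0$, and
\begin{gather*}
\nabla\psi(w)=\sqrt\delta\,\big(m_{t'}(y(w))-\bar x\big),\qquad \tr\nabla^2\psi(w)+|\nabla\psi(w)|^2=\delta S_{t'}(y(w)),\\
B(p,q):=\psi(p)-\psi(q)-\ip{\nabla\psi(q)}{p-q}=D(\mu_{t',y(q)}\|\mu_{t',y(p)}).
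\end{gather*}
Call $F\colon\R^d\to[0,\infty)$ \emph{admissible} if $|\nabla\psi(p)|^2\le\frac12B(4v,p)+F(v)$ for all $p,v$. By Lemma~\ref{lem:moments}(a) with $\tau=4\delta$, this holds whenever $t>3\delta$ and
\begin{equation}\label{eq:adm}
F(v)\ge\delta\,S_{t-3\delta}\big(y-3\delta\bar x+4\sqrt\delta\,v\big).
\end{equation}

A \emph{trial} uses a vector field $g$, a function $F\ge0$ and a number $\eta\in(0,1]$. Integrals without limits are over $[0,1]$.
\begin{enumerate}
\item Draw $a\sim\normal(0,\Id/2)$, put $g_*=g(4a)$, and draw $b\sim\normal(g_*,\Id/2)$. Set $\xi=a+b$, $v=a-b$ and $\theta=|g_*|^2-F(v)-\eta$.
\item Summing over $(p,q)\in\{(4v,4a),(4a,\xi),(-2v,\xi)\}$, define
\[
\lambda^\circ(u)=\frac12\sum_{(p,q)}\ip{g(q+u(p-q))-g(q)}{p-q},\qquad 0\le u\le1 .
\]
Let $\lambda_*=\lambda^\circ(1)_+$, and let $\lambda$ be $\lambda^\circ$ clipped to $[0,\lambda_*]$.
\item If $\theta\le0$, put $\ell=0$. Otherwise let $\nu=1+\lfloor\lambda_*/\eta\rfloor$, draw $\sigma$ uniformly from $[0,1]$, and take as nodes $0$ and $(i+\sigma)/\nu$ for $0\le i<\nu$. Put $\ell(u)=\lambda(\underline u)$, where $\underline u$ is the largest node not exceeding $u$.
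\item Draw a standard exponential variable $E_1$ and a unit-rate Poisson process on $[0,1]\times[0,\infty)$. Accept $\xi$ if $E_1\ge\eta+(\int\ell-\theta)_+$ and no Poisson point lies below the graph of $\lambda-\ell$.
\end{enumerate}
Given $(a,b,\sigma)$, the acceptance probability $\alpha$ satisfies
\begin{equation}\label{eq:alpha}
-\log\alpha=\eta+\Big(\int\ell-\theta\Big)_++\int(\lambda-\ell)_+ .
\end{equation}
Only Poisson points of height below $\lambda_*$ need to be examined. A trial therefore uses at most $C$ evaluations, plus a further number whose mean is at most $C\,\E\lambda_*/\eta$.

Put $\Phi(v)=\frac12\psi(4v)+\frac12\psi(-2v)$, $H(\tau)=\delta\,\E S_{t'}(y(\sqrt\tau N))$ and $h=H(8)+\int_0^{40}H(\tau)\,d\tau$.

\begin{lemma}\label{lem:trial}
Let $g=\nabla\psi$ and let $F$ be admissible.
\begin{enumerate}
\item[(a)] Given acceptance, $(\xi,v)$ has density proportional to $e^{\psi(\xi)-\Phi(v)-F(v)}$ with respect to $\gamma\otimes\gamma$. In particular, $\xi\sim e^\psi\gamma$.
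\item[(b)] The trial accepts with probability at least $\exp\{-h-\E F(N)-2\eta\}$.
\item[(c)] If $|g(w)|\le\beta_0+\beta_1|w|$ with $\beta_1\le1$, then $\E\lambda_*\le C\big(h+\sqrt h\,(\beta_0+\beta_1\sqrt d)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity, $\lambda^\circ$ is nondecreasing from $0$, so $\lambda=\lambda^\circ$. Since $4a-2v=2\xi$ and $a-v=b$,
\begin{equation}\label{eq:three}
\int\lambda=\tfrac12\big[B(4v,4a)+B(4a,\xi)+B(-2v,\xi)\big]=\Phi(v)-\psi(\xi)+2\ip{g_*}b .
\end{equation}
Admissibility gives $\theta\le\int\lambda-\eta$. If $\theta>0$, monotonicity gives $\int(\lambda-\ell)\le\lambda_*/\nu\le\eta$. Thus $\theta\le\int\ell$ and $\ell\le\lambda$ in both cases, and $\alpha=\exp\{\theta-\eta-\int\lambda\}$. The proposal $(\xi,v)$ has density $e^{2\ip{g_*}b-|g_*|^2}$ with respect to $\gamma\otimes\gamma$. Multiplying by $\alpha$ gives $e^{\psi(\xi)-\Phi(v)-F(v)-2\eta}$, which proves (a).

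The first two derivatives of $\psi$ grow at most polynomially, by Lemma~\ref{lem:moments}(b). The heat equation therefore gives
\begin{equation}\label{eq:heat}
0\le\E\psi(\sqrt\tau N)-\psi(0)=\frac12\int_0^\tau\E\tr\nabla^2\psi(\sqrt uN)\,du\le h,\qquad \tau\le40 .
\end{equation}
Hence $\E\Phi(N)\le\psi(0)+h\le h$, and Jensen's inequality proves (b).

For (c), convexity gives
\[
\ip{g(p)-g(q)}{p-q}\le\psi(2p-q)-\psi(p)+\psi(2q-p)-\psi(q).
\]
Each argument on the right has the form $w+\beta g_*$, where $|\beta|\le8$ and $w$ is a linear combination of $a$ and $b-g_*$ with law $\normal(0,\tau\Id)$, $\tau\le40$. Removing the shift changes $\psi$ by at most $8|g_*|(\beta_0+\beta_1|w|+8|g_*|)$. Now use $\E|g_*|^2\le H(8)\le h$, Cauchy--Schwarz and \eqref{eq:heat}.
\end{proof}

\paragraph{Epochs and fine passes.}
Divide $(0,T]$ into \emph{epochs} $[s,2s]$ with $s=2^{-i}T$, $i\ge1$. The \emph{depth} of an epoch is
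\[
j=\log\frac{ed}{sV}.
\]
The epoch is \emph{early} if $j\ge1$ and \emph{late} otherwise. Let $\bar d\ge d$ be a parameter, equal to $d$ in this section.

A \emph{fine pass} crosses a subinterval of an epoch. Let $y_a$ be the state at time $t_a=s/2$, and take the center $\bar x=y_a/t_a$. The pass needs a \emph{radius} $r$, which we call \emph{valid} if $r^2\ge S_{t_a}(y_a)$. For valid $r$, Lemma~\ref{lem:moments}(b) gives
\begin{equation}\label{eq:rho}
S_t(y)\le\varrho(y-t\bar x)^2\quad\text{for }t\ge3s/4,\qquad \varrho(u):=r+8|u|/s .
\end{equation}
Cut the subinterval by a lattice of spacing $\bar\delta=c_0/(r^2+\bar d/s)$ with a uniformly random offset. On each resulting step, project $f_{t'}(z)$ onto the ball of radius $\varrho(z-t'\bar x)$ about $\bar x$, and call the result $\tilde f_{t'}(z)$. Repeat independent trials with
\[
g(w)=\sqrt\delta\big(\tilde f_{t'}(y(w))-\bar x\big),\qquad F(v)=\delta\varrho(y-t\bar x+4\sqrt\delta v)^2+|\ip{g(0)}v|,\qquad\eta=1
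\]
until one accepts. The last term of $F$ is needed only in Section~\ref{sec:robust}. By \eqref{eq:adm}, \eqref{eq:rho} and Lemma~\ref{lem:trial}, the pass is exact when $r$ is valid.

The \emph{free radius} $r=\sqrt V+|\bar x|$ is always valid, by Lemma~\ref{lem:moments}(b) with $u=0$ and $\beta=0$. In a late epoch we instead spend $2d$ evaluations on
\[
z_i^\pm=\sqrt{t_a}\,\ip{f_{t_a}(y_a\pm\sqrt{t_a}\,e_i)-\bar x}{e_i},\qquad Q=\sum_{i=1}^d\big(1+2(z_i^+)^2+2(z_i^-)^2\big),
\]
where $e_i$ are the coordinate vectors. We then cross the whole epoch by a fine pass with $r^2=Q/t_a$.

\begin{lemma}\label{lem:radius}
We have $t_aS_{t_a}(y_a)\le Q$ for every $y_a$, and $\|Q\|_2\le Cd$ when $y_a=Y_{t_a}$.
\end{lemma}

\begin{proof}
Let $G=\sqrt{t_a}(x_i-\bar x_i)$ with $x\sim\mu_{t_a,y_a}$. The log moment generating function of $G$ is convex, with derivative $z_i^\pm$ at $\pm1$. So $\log\E e^{\pm G}\le|z_i^\pm|$. Since $\cosh\sqrt u$ is convex in $u$, we get $\cosh\|G\|_2\le\E\cosh G\le e^{\max_\pm|z_i^\pm|}$. Hence $\|G\|_2\le\log2+\max_\pm|z_i^\pm|$. Squaring and summing proves the first claim.

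Now let $N=W_{t_a}/\sqrt{t_a}$. Under the weight $e^{\mp N_i-1/2}$, the point $Y_{t_a}\pm\sqrt{t_a}e_i$ has the original law of $Y_{t_a}$. Thus $z_i^\pm$ has the original law of $-\E[N_i\mid Y_{t_a}]\pm1$. Cauchy--Schwarz removes the weight and gives $\E(z_i^\pm)^4\le C$.
\end{proof}

\paragraph{Coarse steps.}
Divide an early epoch into \emph{coarse steps} of length $\delta=\kappa s$, where
\[
1/\kappa=\big\lceil c_1^{-1}\max\{d/j^2,\sqrt{d/j},1\}\big\rceil .
\]
This choice ensures that
\begin{equation}\label{eq:kappa}
\kappa\le c_1,\qquad\kappa d\le j^2,\qquad\kappa^2(d+j)\le2c_1^2j,\qquad1/\kappa\le Cd .
\end{equation}
Here $\tilde f$ denotes the projection of $f$ onto the ball given by Lemma~\ref{lem:moments}(c). If $|y|\le5\sqrt{s(d+j)}$, run \emph{one} trial with $\bar x=0$, $g(w)=\sqrt\delta\tilde f_{t'}(y(w))$, $\eta=e^{-j/20}$ and
\[
F(v)=\delta V+\frac{2\delta|z|}{t-3\delta}\big(\sqrt V+|\tilde f_{t-3\delta}(z)|\big),\qquad z=y+4\sqrt\delta\,v .
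\]
This $F$ is admissible by \eqref{eq:adm} and Lemma~\ref{lem:moments}(b). The step \emph{fails} if $|y|$ is too large or the trial rejects. A failed step is crossed from the same state by a fine pass with the free radius.

Whether or not a step fails, the next state has the exact transition law. We can therefore realize the \emph{history} of states, radii, lattices and failure indicators on a true path $Y$. The states are read off the path. The other variables are drawn from their conditional laws given the past, using independent randomness. We call this the \emph{reference history} and take expectations under it.

\begin{lemma}\label{lem:coarse}
A coarse step at depth $j$ fails with probability at most $Ce^{-j/20}$. With $\lambda_*=0$ if no trial is run, $\E\lambda_*/\eta\le Ce^{-j/10}$.
\end{lemma}

\begin{proof}
Let $\cB=\{|Y_t|\le5\sqrt{s(d+j)}\}$. Markov's inequality gives $\P(s|X|^2>d)\le e^{1-j}$, and Gaussian concentration gives $\P(|N|>\sqrt d+\sqrt{2j})\le e^{-j}$. Hence $\P(\cB^c)\le Ce^{-j}$.

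Let $U=Y_t+\sqrt{\tau\delta}N$ with $N$ independent and $\tau\le40$, and let $u\in\{t+\delta,t-3\delta\}$. We claim that, for any function $\phi$ and any random variable $\Theta\ge0$,
\begin{equation}\label{eq:change}
\E\big[\one_\cB\,\Theta\,|\phi(U)|\big]\le e^{j/100}\,\|\one_\cB\Theta\|_4\,\|\phi(Y_u)\|_2 .
\end{equation}
Let $\mathcal L$ be the density of $\normal(tX,(t+\tau\delta)\Id)$ with respect to $\normal(uX,u\Id)$, evaluated at $U$. Then $\E[|\phi(U)|^2/\mathcal L]=\E|\phi(Y_u)|^2$. The two variances have ratio $1+O(\kappa)$ and the means differ by $O(\delta|X|)$, so a Gaussian integral gives
\[
\E[\mathcal L^4\mid X]\le e^{C\kappa^2(d+s|X|^2)} .
\]
If $s|X|^2\ge100(d+j)$, then $\cB$ forces $\ip{W_t}{X/|X|}\le-t|X|/2$, so $\P(\cB\mid X)\le e^{-s|X|^2/8}$. Conditional Cauchy--Schwarz and \eqref{eq:kappa} now give $\E[\one_\cB\mathcal L^2]\le e^{C\kappa^2(d+j)}\le e^{j/25}$. H\"older's inequality proves \eqref{eq:change}.

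Apply Lemma~\ref{lem:moments}(b), and then \eqref{eq:change} with $\phi=m_u$ and $\Theta=|U|$. Since $\|m_u(Y_u)\|_2\le\sqrt V$ and $sV=de^{1-j}$,
\[
\E\big[\one_\cB(h+F(N))\big]\le C\kappa sV+C\kappa e^{j/100}\sqrt{sV(d+j)}\le Ce^{-2j/5}.
\]
By Lemma~\ref{lem:trial}(b), a trial is run and rejects with probability at most $Ce^{-2j/5}+2\eta$. On $\cB$, Lemma~\ref{lem:trial}(c) applies with $\beta_1=2\kappa$ and $\beta_0+\beta_1\sqrt d\le C\sqrt{\kappa(d+j)}\le Cj$. It gives $\E\lambda_*\le Cje^{-j/5}$.
\end{proof}

\begin{lemma}\label{lem:fine}
The fine passes have expected cost at most $C\bar d$ in a late epoch, and at most $C\bar d\,e^{-j/40}$ in an early epoch.
\end{lemma}

\begin{proof}
Let $\Gamma=\sup_{u\le2s}|W_u|^2/s$. Doob's inequality gives $\E e^{\Gamma/8}\le4\cdot2^{d/2}$, and so $\E e^{\Gamma/(8\bar d)}\le6$. For a fine step of length $\delta$, put $J(u)=\delta|u|^2/s^2$ and $\bar Y_t=Y_t-t\bar x$. As $X-\bar x=-W_{t_a}/t_a$,
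\begin{equation}\label{eq:J}
J(\bar Y_t)+\delta|X-\bar x|^2\le C\delta\Gamma/s\le\frac{Cc_0\Gamma}{\bar d+sr^2},\qquad s\le t\le2s .
\end{equation}
In Lemma~\ref{lem:trial}, each of $h$, $\E F(N)$ and $(\beta_0+\beta_1\sqrt d)^2$ is at most $C(1+J(\bar Y_t))$. By Wald's identity, the expected cost $\Sigma$ of the step given the past is at most $Ce^{CJ(\bar Y_t)}$.

Let $\cA$ be generated by $X$, $(W_u)_{u\le t_a}$, the radius and the lattice, which we draw in advance. By \eqref{eq:J},
\begin{equation}\label{eq:Omega}
\E[\Sigma^2\mid\cA]^{1/2}\le\Omega:=C\,\E\big[e^{\Gamma/(32\bar d)}\mid(W_u)_{u\le t_a}\big],\qquad\|\Omega\|_4\le C .
\end{equation}
A late epoch has at most $C(\bar d+sr^2)$ steps. Lemma~\ref{lem:radius} and Cauchy--Schwarz give the first claim.

The pass that replaces a failed coarse step has at most
\[
M=C\kappa s(V+|X|^2)+C\big(1+\kappa\bar d+\kappa|W_{t_a}|^2/s\big)
\]
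steps. Since $X$ and $\Omega$ are independent, its expected cost is at most
\[
\E\big[M\,\Omega\,\P(\text{failure}\mid\cA)^{1/2}\big]\le C\kappa sV+C(1+\kappa\bar d)\,\P(\text{failure})^{1/2}.
\]
Sum over the $1/\kappa\le Cd$ coarse steps and use Lemma~\ref{lem:coarse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are infinitely many early epochs. We arrange the randomness so that all but finitely many of them need no evaluation.

Let $\tilde W$ be a Brownian motion. For the trial in a coarse step $[t,t+\delta]$, put $\xi^0=(\tilde W_{t+\delta}-\tilde W_t)/\sqrt\delta$, draw $v^0\sim\gamma$, and set $a=(\xi^0+v^0)/2$ and $b^0=(\xi^0-v^0)/2$. Generate $b$ by maximal coupling. That is, keep $b=b^0$ if a standard exponential variable $E_2$ exceeds $|g_*|^2-2\ip{g_*}{b^0}$, and otherwise draw $b$ from the remaining part of $\normal(g_*,\Id/2)$. Let $E_3$ be the height of the lowest Poisson point, which is also standard exponential.

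For a large absolute constant $C_2$, call the step \emph{idle} if
\[
j\ge C_2d,\qquad\max\big\{|\tilde W_t|/\sqrt s,\ |\xi^0|,\ |v^0|\big\}\le\sqrt j/10,\qquad\min\{E_1,E_2,E_3\}>3\eta .
\]
This event involves neither $\mu$ nor $f$. Suppose that an idle step starts at $\tilde W_t$. The projection in Lemma~\ref{lem:moments}(c) gives $\sqrt s\,|\tilde f_u(z)|\le e^{-3j/10}$ whenever $u\ge s/2$ and $|z|\le\sqrt{sj}/2$. Hence $|g_*|^2+2|g_*||b^0|\le\eta$, so $b=b^0$ and $\theta\le0$. All points used by the trial then lie in this ball, so $F(v)\le\eta$ and $\lambda_*\le\eta$. The trial accepts and the step ends at $\tilde W_{t+\delta}$, whatever $f$ is.

An epoch with $j\ge C_2d$ has at most $C$ coarse steps, each idle with probability at least $1-Ce^{-j/C}$. By Borel--Cantelli, only finitely many steps are not idle. The sampler follows $\tilde W$ without evaluations until the first such step, and executes every step from there on. The first non-idle step and its random variables have a law determined by $(d,T,V)$.

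\emph{Exactness.} With probability tending to one as $s\to0$, the sampler agrees with the version started in epoch $[s,2s]$ from $(\tilde W_{s/2},\tilde W_s)$. The version started from $(Y_{s/2},Y_s)$ produces the reference history. By convexity of relative entropy,
\begin{equation}\label{eq:start}
D\big(\Law(Y_{s/2},Y_s)\,\|\,\Law(\tilde W_{s/2},\tilde W_s)\big)\le sV/2\longrightarrow0 .
\end{equation}
By Pinsker's inequality, the sampler's history from any fixed epoch onward has the reference law. In particular, its final state has the law of $Y_T$.

\emph{Cost.} Successive depths differ by $\log2$. The expected number of executed coarse steps is thus at most
\[
C\sum_{1\le j<C_2d}\Big(\frac d{j^2}+\sqrt{\frac dj}+1\Big)+C\sum_{j\ge C_2d}e^{-j/C}\le Cd .
\]
By Lemmas~\ref{lem:coarse} and~\ref{lem:fine}, all other evaluations in early epochs add at most $C\sum_{j\ge1}de^{-j/40}\le Cd$ in expectation. There are at most $C\log(2+TV/d)$ late epochs, and each has expected cost at most $Cd$.
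\end{proof}

\section{Sampling Process: Intuition and Connections}\label{sec:intuition}

This section is informal and is not used in the proofs.

Rejection sampling from $e^\psi\gamma$ needs an upper bound on $\psi$, but tangent planes to a convex function give lower bounds. Identity \eqref{eq:three} supplies the upper bound
\[
\psi(\xi)\le2\ip{\nabla\psi(4a)}b+\Phi(v).
\]
The first term is linear in $b$, so it only shifts a Gaussian. The second depends only on $v$, which is independent of $\xi$ and is discarded. The slack is a sum of relative entropies between posteriors. Its mean is governed by $\delta$ times the posterior variance, the same quantity that drives the analysis in \cite{RP}.

The main difficulty under a second-moment assumption lies near $t=0$. A rare, distant component of $\mu$ can separate from the rest at an arbitrarily small time, and an exact sampler must give it the correct mass. The worst-case bound of Lemma~\ref{lem:moments}(c) makes the drift negligible only at depth of order $d$. Crossing that many epochs by fine passes would cost $d^2$. Lemma~\ref{lem:moments}(a) avoids this. A large shift $g_*$ is paid for by the slack already present in \eqref{eq:three}, together with one evaluation at a slightly earlier time. The envelope then adapts to the actual target, and the early epochs together cost only $O(d)$.

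\section{Additional Results}\label{sec:more}

\subsection{A Dimension-Free Bound}

\begin{theorem}\label{thm:free}
If $|X|\le R$ almost surely and $f=m$, there is a sampler with $\Delta_n=0$ and $\E\cN\le C(1+TR^2)$.
\end{theorem}

\begin{proof}
Start at $(0,0)$ and take $1+\lfloor TR^2\rfloor$ equal steps, so that $\delta R^2\le1$. In each step, repeat trials with $\bar x=0$, $g=\nabla\psi$, $F=1$ and $\eta=1$ until one accepts. Since $|\nabla\psi|^2\le\delta S_{t'}\le1$, the function $F$ is admissible and $h\le41$. Lemma~\ref{lem:trial}, with $\beta_0=1$ and $\beta_1=0$, shows that each step is exact and has expected cost at most $C$.
\end{proof}

\subsection{Approximate Conditional Means}\label{sec:robust}

\begin{theorem}\label{thm:robust}
Let $\E|X|^2\le V$ and $L\ge\log(2+d+TV)$. There is a sampler, with parameters $(d,T,V,L)$ only, such that the following holds. If $\cE(t)\le\epsilon^2V$ on $(0,2T]$ for some $\epsilon\in[0,1]$, then
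\[
\Delta_n\le\bar\Delta:=C\int_0^{2T}\cE(t)\,dt+Ce^{-L}\epsilon,\qquad
\P\big(\cN>uL(d+L)\big)\le\frac Cu+C\sqrt{\bar\Delta}\quad\text{for all }u\ge1 .
\]
\end{theorem}

\begin{remark}
The estimate $f=0$ already satisfies $\cE(t)\le V$, so the restriction $\epsilon\le1$ is mild. No continuity of $f$ is assumed. Compared with \eqref{eq:RP}, the estimation term has a larger constant and the discretization term is absent.
\end{remark}

\begin{proof}
Make the following changes to the sampler.
\begin{itemize}
\item Replace $T$ by $2^\omega T$, with $\omega$ uniform on $[0,1]$, and put $\bar d=d+L$.
\item Call an epoch early if $j\ge100L$, and use $1/\kappa=\lceil c_1^{-1}\max\{d/j,1\}\rceil$ there. Then \eqref{eq:kappa} still holds. Also $\kappa(d+j)\le2c_1j$ and $d\le e^{j/100}$.
\item In late epochs, take $t_ar^2=\Pi(2\hat Q+200\bar d)$, with a fresh variable $\Pi$ such that $\P(\Pi>u)=u^{-3}$ for $u\ge1$.
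\end{itemize}
Here and below, hats mark quantities computed from $f$, and their absence marks quantities computed from $m$.

In the reference history, the states are read off $Y$, failure probabilities are computed from $m$, and each $\Pi$ is conditioned on $r$ being valid. Along this history the projections fix $m$, so $|\tilde f-m|\le|f-m|$. Start both histories from $(Y_{s/2},Y_s)$ in some early epoch. By the chain rule, their divergence is a sum of three kinds of conditional divergences, averaged under the reference history.

\emph{Radii.} Let $N=W_{t_a}/\sqrt{t_a}$, $S_*=t_aS_{t_a}(Y_{t_a})=\E[|N|^2\mid Y_{t_a}]$ and $\varepsilon_i^\pm=|\hat z_i^\pm-z_i^\pm|$. By Lemma~\ref{lem:radius} and its change of measure,
\begin{equation}\label{eq:cert}
S_*\le Q\le2\hat Q+4\sum_{i,\pm}(\varepsilon_i^\pm)^2,\qquad\E\sum_{i,\pm}(\varepsilon_i^\pm)^2e^{\mp N_i-1/2}=2t_a\cE(t_a).
\end{equation}
Conditioning $\Pi$ costs $3\log_+\big(S_*/(2\hat Q+200\bar d)\big)$. This vanishes unless $S_*>200\bar d$ and $\sum\varepsilon_i^\pm\ge1$, so it is at most $3S_*\one\{S_*>200\bar d\}\sum\varepsilon_i^\pm$. Jensen's inequality gives $\E e^{S_*/4}\le2^{d/2}$, whence $\|S_*\one\{S_*>200\bar d\}\|_4\le Ce^{-3\bar d}$. By H\"older's inequality and \eqref{eq:cert}, the epoch contributes at most $Cde^{-3\bar d}\sqrt{sV}\epsilon$. The sum over epochs is at most $Ce^{-L}\epsilon$.

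\emph{Coarse trials.} By data processing, it suffices to compare the laws of $(a,b,\sigma)$ and the acceptance indicator. Since $\hat\alpha\le e^{-\eta}\le1-\eta/2$, their divergence is at most the mean of
\[
|\hat g_*-g_*|^2+3\eta^{-1}|\log(\hat\alpha/\alpha)|
\]
under the proposal that uses $m$. By Lemma~\ref{lem:stable} in Appendix~\ref{app}, this is at most $C/\eta$ times an average of means of terms
\[
\big(\sqrt{d+j}+|\xi|+|v|\big)\sqrt\delta\,\big|(f_u-m_u)(Y_t+\sqrt\delta p)\big| .
\]
Here $u\in\{t+\delta,t-3\delta\}$, and $p$ is a fixed linear combination of $\xi,v$ with covariance at most $16\Id$ under $\gamma\otimes\gamma$. On $\cB$ we have $|g_*|^2\le C\kappa(d+j)+C\kappa^2|a|^2$. So the proposal density has eighth moment $\E e^{56|g_*|^2}\le e^{Cc_1j}$ under $\gamma\otimes\gamma$. Include this density in $\Theta$ and apply \eqref{eq:change}. Each term then has mean at most
\begin{equation}\label{eq:small}
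C\sqrt{d+j}\,e^{j/50}\sqrt{sV}\,\epsilon\le Ce^{-2j/5}\epsilon .
\end{equation}
All coarse trials together contribute at most $C\sum_{j\ge100L}de^{j/20-2j/5}\epsilon\le Ce^{-L}\epsilon$.

\emph{Fine steps.} Let $\pi$ and $\hat\pi$ be the two laws of the accepted $(\xi,v,\sigma)$. Convexity and the last term of $F$ give $\Phi(v)+F(v)\ge\psi(0)$. By Lemma~\ref{lem:trial}(a), \eqref{eq:heat} and Jensen's inequality,
\[
\pi\le Ce^{CJ(\bar Y_t)}\,(e^\psi\gamma)\otimes\gamma\otimes\mathrm{Unif}[0,1].
\]
Also $\hat\pi\propto e^\Lambda\pi$, where $\Lambda=2\ip{\hat g_*-g_*}b-|\hat g_*|^2+|g_*|^2+\log(\hat\alpha/\alpha)$. With $\chi(z)=\cosh z-1$,
\[
D(\pi\|\hat\pi)=\log\E_\pi e^\Lambda-\E_\pi\Lambda\le\E_\pi[e^\Lambda-1-\Lambda]\le2\E_\pi\chi(\Lambda).
\]
Split $\chi(\Lambda)$ using Lemma~\ref{lem:stable} and convexity. Apply Lemma~\ref{lem:gauss} to each term, with $\iota=1$ and $\phi(u)=\sqrt\delta(\tilde f_{t'}-m_{t'})(u+t'\bar x)$. In expectation, the step contributes at most
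\[
C\delta\,|(\tilde f_{t'}-m_{t'})(Y_{t'})|^2e^{C\delta\Gamma/s}.
\]
If $\Gamma\le200(\bar d+sr^2)$, the exponential is bounded, by \eqref{eq:J}. Otherwise $|(\tilde f_{t'}-m_{t'})(Y_{t'})|\le2\varrho(\bar Y_{t'})\le C\sqrt{\Gamma/s}$. So the last display is at most $C\delta\varphi(t')$, where
\[
\varphi(t)=|(f_t-m_t)(Y_t)|^2+|(f_t-m_t)(Y_t)|\sqrt{\Gamma/s}\;e^{\Gamma/64}\one\{\Gamma>200\bar d\}.
\]
This function does not depend on the lattice, and $\E\varphi(t)\le\cE(t)+Ce^{-3\bar d}\sqrt{V/s}\,\epsilon$.

For a pass over $[u,u']$, averaging over the lattice offset bounds the sum of $\delta\varphi(t')$ by $\int_u^{u'}\varphi+(u'-u)\varphi(u')$. In early epochs, drop the failure indicators. The total there is at most $C\sum_s(sV\epsilon^2+\sqrt{sV}\epsilon)\le Ce^{-L}\epsilon$. In late epochs, use
\begin{equation}\label{eq:dilate}
\E_\omega\sum_s2s\,\cE(2s)=\frac1{\log2}\int_0^{2T}\cE(t)\,dt .
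\end{equation}
The total there is at most $C\int_0^{2T}\cE+Ce^{-3\bar d}\sqrt{TV}\epsilon$.

The divergence between the histories is therefore at most $\bar\Delta$, uniformly in the starting epoch. Move that epoch toward time zero. By \eqref{eq:start} and lower semicontinuity of relative entropy, the bound holds for the actual sampler. Data processing gives $\Delta_n\le\bar\Delta$.

\emph{Cost.} Whatever $f$ is, the expected number of executed coarse steps is at most $Cd\log(2d)\le CdL$. There are at most $CL$ late epochs, so the radii cost at most $CdL$. For the remaining evaluations, let $\Sigma_{\rm tot}$ be the sum over steps of their conditional mean number given the past. This is a function of the history. We first bound it under the reference history.

For coarse trials, repeat the argument for \eqref{eq:small} with the proposal that uses $f$, and with $f_u$ in place of $f_u-m_u$. Since $\|f_u(Y_u)\|_2\le2\sqrt V$, it gives $\E\hat\lambda_*\le Ce^{-2j/5}$.

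For a fine step, let $\E_0$ denote integration over $(\xi,v)\sim\gamma\otimes\gamma$, and write $J=J(\bar Y_t)$. By \eqref{eq:alpha}, $-\log\hat\alpha\le2+\hat F+2\hat\lambda_*$. Jensen's inequality shows that a trial accepts with probability at least $\exp\{-C-CJ-2\E_0\hat\lambda_*\}$. By Cauchy--Schwarz, its mean cost is at most $Ce^{CJ}(1+\E_0\hat\lambda_*^2)^{1/2}$. Hence $\Sigma^2\le Ce^{CJ}\E_0e^{5\hat\lambda_*}$. Lemma~\ref{lem:gauss}, with $\iota=0$ and $\phi(u)=\sqrt\delta(\tilde f_{t'}(u+t'\bar x)-\bar x)$, shows that \eqref{eq:Omega} still holds. The bound of Lemma~\ref{lem:fine} for early epochs follows as before.

Call a late epoch good if the weighted sum in \eqref{eq:cert} is at most $1$. By \eqref{eq:dilate}, all late epochs are good except with probability $C\int_0^{2T}\cE$. In a good epoch, $\hat Q\le2Q+C\sum_ie^{|N_i|}$. Under the reference history, $t_ar^2$ is distributed as $\Pi\max\{2\hat Q+200\bar d,S_*\}$. So $\|sr^2\one_{\rm good}\|_2\le C\bar d$, and the good late epochs have total expected cost at most $CL\bar d$.

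Put $M=uL\bar d$. We have shown that $\E\min\{1,\Sigma_{\rm tot}/M\}\le C/u+C\bar\Delta$ under the reference history. By Pinsker's inequality, this mean is at most $C/u+C\sqrt{\bar\Delta}$ under the actual history. Finally, stop just before the running sum of conditional means exceeds $M$, and apply Markov's inequality. The remaining evaluations exceed $M$ in number with probability at most $2\E\min\{1,\Sigma_{\rm tot}/M\}$, which completes the proof.
\end{proof}

\appendix
\section{Two Stability Estimates}\label{app}

\begin{lemma}\label{lem:stable}
Let $g=\nabla\psi$, let $F$ be admissible, and let $(\hat g,\hat F)$ be arbitrary trial data with the same $\eta$. Fix $(a,b)$ and put $\upsilon(u)=|\hat\lambda^\circ(u)-\lambda^\circ(u)|$. Then
\[
|\log(\hat\alpha/\alpha)|\le C\Big(|\hat\theta-\theta|+\upsilon(1)+\int\upsilon+\frac1{\hat\nu}\sum_{i=0}^{\hat\nu-1}\upsilon\Big(\frac{i+\sigma}{\hat\nu}\Big)\Big),\qquad\hat\nu=1+\lfloor\hat\lambda_*/\eta\rfloor .
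\]
For any convex function $\chi$, the mean over $\sigma$ of $\chi$ applied to the last average is at most $\int\chi(\upsilon)$. Each $\upsilon(u)$ is at most a sum of six terms $|\ip{(\hat g-g)(p)}w|$, where $p,w$ are linear combinations of $\xi,v$ with bounded coefficients that depend only on $u$.
\end{lemma}

\begin{proof}
We have $-\log\alpha=\eta+\int\lambda-\theta$, while \eqref{eq:alpha} can be written as
\[
-\log\hat\alpha=\eta+\int\hat\lambda-\hat\theta+\Big(\hat\theta-\int\hat\ell\Big)_++\int(\hat\ell-\hat\lambda)_+ .
\]
Let $\ell$ be built from $\lambda$ on the nodes of the hatted trial, with $\ell=0$ if $\hat\theta\le0$. Since $\ell\le\lambda$, the last term is at most $\int|\hat\ell-\ell|+\int|\hat\lambda-\lambda|$. The term before it vanishes if $\hat\theta\le0$. Otherwise it is at most $|\hat\theta-\theta|+\int|\hat\ell-\ell|+\upsilon(1)$, because $\theta-\int\ell\le\lambda_*/\hat\nu-\eta\le\upsilon(1)$. Clipping gives $|\hat\lambda-\lambda|\le\upsilon+\upsilon(1)$, and $\upsilon(0)=0$. This proves the inequality. The second claim is Jensen's inequality, since a randomly chosen shifted node is uniform on $[0,1]$. The third follows from the definition of $\lambda^\circ$.
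\end{proof}

The next lemma shows that an error cannot align with the direction of integration. This is why no factor $d$ multiplies $\int\cE$ in Theorem~\ref{thm:robust}.

\begin{lemma}\label{lem:gauss}
Consider a fine step, with notation as in Lemma~\ref{lem:fine}, and put $x=X-\bar x$. Let $\iota\in\{0,1\}$, $\xi=\iota\sqrt\delta x+N'$ and $v=N''$, with fresh independent $N',N''\sim\gamma$. Let $p,w$ be linear combinations of $\xi,v$ with coefficients bounded by $C_0$, and put $U=\bar Y_t+\sqrt\delta p$. Let $\phi$ be an $\cA$-measurable vector field with $|\phi|^2\le C_0(1+J)$. Let $G$ be either $\ip{\phi(U)}w$ or $C_0|\phi(U)|\sqrt{1+J(U)}$. If $c_0$ is small enough in terms of $C_0$, then
\[
\E\big[e^{C_0J(\bar Y_t)}(\cosh G-1)\mid\cA\big]\le C\,\E\big[|\phi(\bar Y_{t'})|^2e^{C\delta\Gamma/s}\mid\cA\big],
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Condition on $\cA$, so that $\bar Y_t,\xi,v$ are jointly Gaussian. Put $\tau=t'-t_a\in[s/2,3s/2]$ and $J'(u)=1+J(u)+\delta|x|^2$. Then $\bar Y_{t'}\sim\normal(\tau x,\tau\Id)$ and $U\sim\normal(\tau_1x,\tau_2\Id)$, with $\tau_1,\tau_2=\tau+O(\delta)$. Since $d\delta/s\le c_0$, the density of $U$ at $u$ is at most $e^{CJ'(u)}$ times that of $\bar Y_{t'}$.

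The covariances of $p$ and $w$ with $U$ are $O(\sqrt\delta)\Id$. Given $U=u$, each of $p,w$ is therefore Gaussian with covariance at most $C\Id$ and mean of squared norm at most $CJ'(u)$. As $J(\bar Y_t)\le2J(u)+2(\delta/s)^2|p|^2$, this gives
\[
\E\big[e^{2C_0J(\bar Y_t)}\mid U=u\big]\le e^{CJ'(u)} .
\]
Given $U=u$, the variable $G$ is Gaussian or constant. Its second moment is at most $C|\phi(u)|^2J'(u)$, and its absolute mean and variance are at most $CJ'(u)$. Since $\cosh G-1\le G^2e^{|G|}$, the conditional $L^2$ norm of $\cosh G-1$ is at most $C|\phi(u)|^2e^{CJ'(u)}$. Apply Cauchy--Schwarz given $U$, then the density comparison, and finally \eqref{eq:J}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{RP} G.~Reeves and H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. arXiv preprint, February 2025.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom.\ Funct.\ Anal.}, 2013.
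\bibitem{EM} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans.\ Inf.\ Theory}, 2022.
\bibitem{Benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem{Wainwright} M.~J.~Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
\bibitem{AB} A.~Aghapour and E.~Bayraktar. Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{GCS} K.~Gatmiry, S.~Chen and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
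\bibitem{Settle} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{WZ} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem{BR} A.~Beskos and G.~O.~Roberts. Exact simulation of diffusions. \emph{Ann.\ Appl.\ Probab.}, 2005.
\bibitem{BPR} A.~Beskos, O.~Papaspiliopoulos and G.~O.~Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli}, 2006.
\bibitem{BJL} J.~Blanchet, J.~Jin and H.~Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{MADM} K.~H.~Lam, T.~Farghly, C.~Williams, J.~Yang, Y.~W.~Teh and A.~Doucet. Metropolis-adjusted diffusion models. arXiv:2605.09654.
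\bibitem{Tilt} The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
\end{thebibliography}

\end{document}
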